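# A short proof that inverse obnoxious center location on networks takes linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse obnoxious center location problem asks for a cheapest change of the edge lengths of a network, within given bounds, after which a prescribed interior point of an edge is a point farthest from the vertex set. For unweighted vertices and nonnegative linear costs, Alizadeh and Burkard showed that this problem can be solved in $\mathcal O(m)$ time on a network with $m$ edges. We give a shorter proof of their theorem. An optimal length for the edge that carries the prescribed point is obtained by taking a weighted quantile of $m+1$ numbers and moving it to the nearest point of an explicit interval. The case distinction and the auxiliary network of the original proof are not needed.

**Keywords** Obnoxious center location · Inverse optimization · Weighted selection · Linear time algorithm

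## 1 Introduction

A landfill or a chemical plant is needed by a community, but nobody wants to live next to it. Location theory calls such a facility *obnoxious*, and the *obnoxious center* problem places it so that the nearest inhabited site is as distant as possible. See Plastria (1996) for a survey of models of this kind.

In the *inverse* problem the location has already been chosen. What may change are the data, here the edge lengths of a network, and one looks for a cheapest permitted change that makes the chosen location optimal.

For desirable facilities, Cai et al. (1999) showed that the inverse center problem is $\mathcal{NP}$-hard on directed graphs. For obnoxious facilities, Gassner (2008) studied the inverse 1-maxian problem and solved it on trees in $\mathcal O(m\log m)$ time. Alizadeh and Burkard (2012) introduced the inverse obnoxious center problem and solved it on unweighted networks in $\mathcal O(m)$ time.

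Their proof, the simplest one known to us, distinguishes whether the longer of the two segments next to the prescribed point is lengthened or shortened. In the first case the segments are equalized and a constrained program in one variable is solved. In the second case the problem is transferred to an auxiliary network, which leads to another such program. The two optima are then compared. Nguyen (2015) uses a similar division into two programs for the inverse 2-maxian problem on stars.

In this paper we prove the same theorem without this division. The observation is that each of the two segments, like every other edge, adds exactly one break point to the cost, viewed as a function of the new length of the prescribed edge. One formula then gives the slope of the cost on the whole line. A single search locates its change of sign, and the modification bounds are imposed afterwards.

The optimality criterion, the choice of the variable, the doubling of the segment lengths and the use of medians all occur in Alizadeh and Burkard (2012). Our search is the classical halving method for weighted selection; see Balas and Zemel (1980) and Cormen et al. (2001, Problem 9-2). We prove what we need of these. The only quoted result is linear time selection for unweighted numbers, on which the original proof relies as well.

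Section 2 contains the model and the optimality criterion, Sect. 3 the algorithm and its proof, and Sect. 4 some closing remarks.

## 2 The obnoxious center problem on networks and its inverse version

Consider an undirected network $G=(V,E)$ with $m$ edges of positive lengths $\ell(e)$. A point of $G$ is a vertex or an interior point of an edge, and $d_\ell$ denotes the shortest path distance. An *obnoxious center* is a point $p$ of $G$ that maximizes $\min_{v\in V}d_\ell(v,p)$.

**Lemma 2.1** (optimality criterion) *The obnoxious centers of $G$ are exactly the midpoints of its longest edges.*

*Proof* A path from a point $p$ of an edge $e$ to a vertex meets an endpoint of $e$. So the distance from $p$ to $V$ is the length of the shorter of the two parts into which $p$ cuts $e$. This is at most $\ell(e)/2$, with equality only at the midpoint. □

For the inverse problem we are given an interior point $s$ of an edge $e^s$. It cuts $e^s$ into two segments $e_1,e_2$ of positive length. Put

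$$S=\{e_1,e_2\},\qquad E_0=E\setminus\{e^s\},\qquad \hat E=S\cup E_0 .$$

Each $e\in\hat E$ has unit costs $c^+(e),c^-(e)\ge0$ and bounds $u^+(e),u^-(e)\ge 0$ for lengthening and shortening, respectively. We write $x_+=\max\{x,0\}$. The *inverse obnoxious center location problem* (IOCP) is to find positive lengths $\tilde\ell(e)$, $e\in\hat E$, with the following properties, or to report that there are none. Here $\tilde\ell(e^s)=\tilde\ell(e_1)+\tilde\ell(e_2)$.

(i) The point $s$ is an obnoxious center for $\tilde\ell$.

(ii) The bounds $-u^-(e)\le\tilde\ell(e)-\ell(e)\le u^+(e)$ hold for all $e\in\hat E$.

(iii) Subject to (i) and (ii), the cost

$$\sum_{e\in\hat E}\Big(c^+(e)\big(\tilde\ell(e)-\ell(e)\big)_+ + c^-(e)\big(\ell(e)-\tilde\ell(e)\big)_+\Big)$$

is minimum.

Positive lengths that satisfy (i) and (ii) are called *feasible*. As usual, an arithmetic operation or a comparison takes constant time.

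By Lemma 2.1, condition (i) says that, for $z=\tilde\ell(e^s)$,

$$\tilde\ell(e)=z/2\quad (e\in S),\qquad \tilde\ell(e)\le z\quad(e\in E_0).\tag{1}$$

Once $z$ is fixed, the elements of $\hat E$ no longer interact. The task is therefore to choose $z$.

## 3 The solution method

For a real number $z$ let

$$\ell_z(e)=z/2\quad(e\in S),\qquad \ell_z(e)=\min\{\ell(e),z\}\quad(e\in E_0),$$

and let $f(z)$ be the cost of $\ell_z$. Written out, the bounds (ii) for $\ell_z$ say precisely that $a\le z\le b$, where

$$a=\max\Big(\{2\ell(e)-2u^-(e):e\in S\}\cup\{\ell(e)-u^-(e):e\in E_0\}\Big),$$

$$b=\min\{2\ell(e)+2u^+(e):e\in S\}.$$

Since $\ell_z$ satisfies (1), it is feasible for every positive $z\in[a,b]$. No other solutions have to be considered:

**Lemma 3.1** *If $\tilde\ell$ is feasible and $z=\tilde\ell(e^s)$, then $z\in[a,b]$ and $\tilde\ell$ costs at least $f(z)$.*

*Proof* By (1), $\ell_z$ agrees with $\tilde\ell$ on $S$, and for $e\in E_0$ the value $\ell_z(e)$ lies between $\ell(e)$ and $\tilde\ell(e)$. Hence $\ell_z$ also obeys the bounds, and it costs no more than $\tilde\ell$. □

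It remains to minimize $f$. The cost of each $e\in\hat E$ is a continuous function of $z$ that is linear on either side of one break point $\beta(e)>0$. At this point its slope jumps by an amount $w(e)\ge0$:

| | break point $\beta(e)$ | slope to the left | slope to the right | jump $w(e)$ |
|---|---|---|---|---|
| $e\in E_0$ | $\ell(e)$ | $-c^-(e)$ | $0$ | $c^-(e)$ |
| $e\in S$ | $2\ell(e)$ | $-c^-(e)/2$ | $c^+(e)/2$ | $\big(c^+(e)+c^-(e)\big)/2$ |

The slopes to the right add up to $A=\big(c^+(e_1)+c^+(e_2)\big)/2$. Writing $w(X)=\sum_{e\in X}w(e)$, we thus have, for every $z$ that is not a break point,

$$f'(z)=A-w\big(\{e\in\hat E:\beta(e)>z\}\big).\tag{2}$$

The following procedure looks for the break point at which the jumps, summed from the right, reach $A$.

**Procedure Halve**

1. Set $I=\hat E$ and $P=\emptyset$.
2. While $|I|>1$, let $R$ consist of the $\lfloor |I|/2\rfloor$ elements of $I$ with the largest break points, ties being broken arbitrarily. If $w(P)+w(R)\ge A$, replace $I$ by $R$. Otherwise move the elements of $R$ from $I$ to $P$.
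3. Return the break point $t$ of the only element of $I$.

To carry out Step 2 we use the theorem of Blum et al. (1973): for any $k$, the $k$th largest of $n$ given numbers can be found deterministically in $\mathcal O(n)$ time. A scan of the numbers then yields $k$ largest ones.

**Lemma 3.2** *Procedure Halve takes $\mathcal O(m)$ time. The function $f$ is nonincreasing on $(-\infty,t]$ and nondecreasing on $[t,\infty)$.*

*Proof* If $w(P)$ is kept as a running sum, one pass of Step 2 takes $\mathcal O(|I|)$ time. It leaves at most $\lceil |I|/2\rceil\le 2|I|/3$ elements in $I$. Since $|\hat E|=m+1$, the total time is $\mathcal O(m)$.

The inequalities

$$w(P)\le A\le w(P\cup I)$$

hold at the start, because $0\le A\le w(S)$, and the test in Step 2 preserves them. Moreover, elements enter $P$ from the top of $I$ and are discarded from the bottom of $I$. So at the end $\beta(e)\ge t$ for all $e\in P\cup I$, and $\beta(e)\le t$ for all $e\notin P$. Away from the break points, (2) now gives

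$$f'(z)\le A-w(P\cup I)\le0\quad\text{for } z<t,\qquad f'(z)\ge A-w(P)\ge0\quad\text{for } z>t .$$

As $f$ is continuous, the claim follows. □

The two lemmas yield the theorem of Alizadeh and Burkard (2012), together with a formula for the solution.

**Theorem 3.3** *IOCP has a feasible solution if and only if $a\le b$. In that case $\ell_{z^*}$ is optimal, where*

$$z^*=\min\{b,\max\{a,t\}\}.$$

*In particular, IOCP on a network with $m$ edges is solvable in $\mathcal O(m)$ time.*

*Proof* If $a>b$, there is no feasible solution by Lemma 3.1. Let $a\le b$. Then $z^*$ is the point of $[a,b]$ nearest to $t$, so it minimizes $f$ on $[a,b]$ by Lemma 3.2. Since $z^*\ge\min\{b,t\}>0$, the lengths $\ell_{z^*}$ are feasible, and by Lemma 3.1 they are optimal. Procedure Halve finds $t$ in $\mathcal O(m)$ time, and each of $a$, $b$, $\beta$, $w$ and $\ell_{z^*}$ is computed in one scan of $\hat E$. □

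## 4 Concluding remarks and further research

We have solved IOCP by one weighted selection followed by a projection onto an interval. The argument does not ask which segment is longer or in which direction it changes. Equal break points, zero cost coefficients and instances in which $s$ is already optimal need no separate treatment. The same solution remains optimal if new lengths equal to zero are admitted, since Lemmas 2.1 and 3.1 hold for nonnegative lengths as well.

The reduction in Lemma 3.1 uses only that the cost does not grow when a new length is moved towards the old one. It is therefore available for other cost functions, where the remaining question is how fast the resulting function $f$ can be minimized. Networks with vertex weights call for a different approach, because Lemma 2.1 fails for them.

## References

Alizadeh B, Burkard RE (2012) A linear time algorithm for inverse obnoxious center location problems on networks. Cent Eur J Oper Res. doi:10.1007/s10100-012-0248-5

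Balas E, Zemel E (1980) An algorithm for large zero-one knapsack problems. Oper Res 28:1130–1154

Blum M, Floyd RW, Pratt V, Rivest RL, Tarjan RE (1973) Time bounds for selection. J Comput Syst Sci 7:448–461

Cai MC, Yang XG, Zhang JZ (1999) The complexity analysis of the inverse center location problem. J Glob Optim 15:213–218

Cormen TH, Leiserson CE, Rivest RL, Stein C (2001) Introduction to algorithms, 2nd edn. MIT Press, Cambridge

Gassner E (2008) The inverse 1-maxian problem with edge length modification. J Comb Optim 16:50–67

Nguyen KT (2015) The inverse $p$-maxian problem on trees with variable edge lengths. arXiv:1504.02830

Plastria F (1996) Optimal location of undesirable facilities: a selective overview. Belg J Oper Res Stat Comput Sci 36:109–127
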